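# Pure Exploration in Matrix Games from Unilateral Duels: The Exponent Is 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

A pure strategy Nash equilibrium (PSNE) is defined by comparisons within one row and one column. We ask how hard it is to find one when noisy comparisons of this kind, called *unilateral duels*, are the only feedback. With noisy payoffs, Maiti, Boczar, Jamieson and Ratliff (2024) find the PSNE of an $n\times m$ zero-sum game from $\tilde O(\mathbf H_1)$ samples, where $\mathbf H_1$ is the sum of the inverse squared gaps in its row and column. With unilateral duels and $n\ge m$, we show that the worst-case sample complexity is $\mathbf H_1\min\{n^{1/3},m^{1/2}\}$, up to log factors. In terms of $\mathbf H_1$ alone, it is $\tilde\Theta(\mathbf H_1^{4/3})$. The polynomial overhead disappears if all duels share an unknown monotone link function, or if arbitrary entries may be compared. Without noise, $O(n\log^2n)$ unilateral comparisons suffice for an $n\times n$ game and $\Omega(n\log n)$ are necessary.

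## 1 INTRODUCTION

Stochastic bandits have one player and numerical feedback. Dueling bandits replace the numbers by comparisons, while matrix games add a second player. Maiti et al. (2024) solved pure exploration in all three models with one algorithm. This paper studies the remaining combination: two players, each of whom can only compare their own actions.

For example, suppose that an expert judges security exercises between a defense $i$ and an attack $j$. The expert can say which of two defenses did better against the same attack, and which of two attacks did better against the same defense. The expert cannot score an exercise, or compare two exercises with nothing in common. Such judgments suffice to *verify* a PSNE, at the cost of two dueling bandit problems. Do they suffice to *find* it at a similar cost?

The algorithm of Maiti et al. does not answer this question, because its central step compares the medians of different columns. We show that the answer is no in general, determine the loss, and give a natural condition under which the answer is yes.

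### 1.1 Problem Setting

**Matrix games.** An unknown matrix $A\in[-1,1]^{n\times m}$, with $nm\ge2$, has a strict PSNE $e_*=(i_*,j_*)$. That is, the gaps
$$\Delta_i=A_{i_*,j_*}-A_{i,j_*},\qquad \Delta'_j=A_{i_*,j}-A_{i_*,j_*}$$
are positive for $i\neq i_*$ and $j\ne j_*$. Define
$$\mathbf H_1=\sum_{i\ne i_*}\frac1{\Delta_i^2}+\sum_{j\ne j_*}\frac1{(\Delta'_j)^2},\qquad \kappa=\min\left\{\max(n,m)^{1/3},\ \min(n,m)^{1/2}\right\}.$$

**Unilateral duels.** In each round the learner picks two entries $e,f$ in the same row or the same column. Independently of the past, $e$ wins with an unknown probability $\mathbf P(e,f)=1-\mathbf P(f,e)$. We assume that
$$\mathbf P(e,f)\ge \frac12+\frac{A_e-A_f}4\qquad\text{whenever }A_e\ge A_f. \tag{1}$$
This is the comparison oracle of Jamieson, Nowak and Recht (2012) with a linear margin. A duel between equal entries, or between an entry and itself, is a fair coin.

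The duels have a *common link* if, in addition, $\mathbf P(e,f)=\phi(A_e-A_f)$ for some nondecreasing $\phi$ unknown to the learner. After rescaling $A$, this covers the Bradley–Terry and Thurstone models, as well as comparisons with a fixed error rate.

A learner is *$\delta$-PAC* if, on every instance, it stops almost surely and returns $e_*$ with probability at least $1-\delta$. Throughout, $\delta\le1/4$.

### 1.2 Contributions

The table gives the worst-case sample complexity for given $n,m,\mathbf H_1$, at constant confidence and up to log factors.

| Feedback | Complexity | Reference |
|---|---|---|
| Noisy payoffs | $\mathbf H_1$ | Zhou et al. (2017), Maiti et al. (2024) |
| Duels between arbitrary entries | $\mathbf H_1$ | Appendix A |
| Unilateral duels with a common link | $\mathbf H_1$ | Theorems 1 and 8 |
| Unilateral duels | $\kappa\,\mathbf H_1$ | Theorems 1 and 8 |

Since $\mathbf H_1\ge(n+m-2)/4$, we always have $\kappa\mathbf H_1=O(\mathbf H_1^{4/3})$. Our lower bound includes square games with $\mathbf H_1=\Theta(n)$, so the exponent $4/3$ is exact. The factor $\kappa$ does not multiply $\log(1/\delta)$. Theorem 9 treats noiseless duels.

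### 1.3 Related Work

**Matrix games.** Zhou et al. (2017) proved an $\Omega(\mathbf H_1\log(1/\delta))$ lower bound for noisy payoffs, and Maiti et al. (2024) matched it up to log factors. Ito et al. (2025) identify the PSNE by uncoupled dynamics, also from numerical payoffs. Their analysis uses the identity behind our Proposition 2. If (1) holds with equality, two duels give an unbiased sample of $A_{i,j}-A_{1,1}$, and these results apply. In general, duels do not determine payoff differences.

**Saddlepoint search.** With noiseless comparisons of arbitrary entries, a strict PSNE of an $n\times n$ matrix can be found in time $O(n^{1.59})$ (Llewellyn et al., 1988), $O(n\log n)$ (Bienstock et al., 1991), and randomized time $O(n)$ (Dallant et al., 2024). Comparisons along rows and columns have been studied for unique sink orientations of grids (Barba et al., 2019). There every subgrid has a sink, whereas a submatrix of $A$ need not have a PSNE.

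**Preference feedback.** Saad et al. (2026) refine the $\mathbf H_1$ bound for dueling bandits, which have a single player. For games, Liu et al. (2026) compute coarse correlated equilibria from rankings, and Barakat (2026) studies ordinal regret and convergence in continuous games. We know of no earlier bounds for identifying the PSNE of a matrix game from unilateral duels.

**Borrowed techniques.** We alternate search and verification, as do Karnin (2016) and Maiti et al. (2024). Our main subroutine resembles quicksort for matching nuts and bolts (see Alon et al., 1994). Analyzing quicksort on a non-transitive tournament through triples follows Ailon and Mohri (2008).

## 2 FIXED CONFIDENCE ALGORITHM

Let $L=\lceil\log_2(nm)\rceil+10$. We begin with the upper bound, in which the power of $L$ has not been optimized.

**Theorem 1.** *There is a $\delta$-PAC learner whose expected number of unilateral duels is*
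$$O\left(\mathbf H_1\left(\kappa L^{20}+\log\frac{\log(\mathbf H_1+2)}\delta\right)\right).$$
*If the learner is promised a common link, then $\kappa$ can be replaced by $1$.*

Section 2.1 gives a search procedure that takes a guess of $\mathbf H_1$, and Section 2.2 analyzes its subroutines. Section 2.3 removes the guess.

For an entry $p=(i_0,j_0)$, which we call a *pivot*, let $\Delta(p)=\Delta_{i_0}+\Delta'_{j_0}$ and
$$r_p(i)=\mathbf P\big((i,j_0),p\big)-\tfrac12,\qquad c_p(j)=\mathbf P\big(p,(i_0,j)\big)-\tfrac12 .$$
These *biases* measure how much the row player would like to move from $p$ to row $i$, and the column player to column $j$. At every $p\neq e_*$, at least one player would like to move to their equilibrium action.

**Proposition 2.** *Every entry $p$ satisfies*
$$\max\{r_p(i_*),c_p(j_*)\}\ge\Delta(p)/8. \tag{2}$$
*With a common link, also $r_p(i_*)+c_p(j_*)\ge0$.*

*Proof.* We have $(A_{i_*,j_0}-A_p)+(A_p-A_{i_0,j_*})=\Delta(p)\ge0$. Applying (1) to the larger term gives (2). With a common link,
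$$r_p(i_*)+c_p(j_*)=\phi(A_{i_*,j_0}-A_p)-\phi(A_{i_0,j_*}-A_p)\ge0.\qquad∎$$

### 2.1 Algorithm with a guess of $\mathbf H_1$

Fix a guess $H\ge n+m$. A pivot can rule out a pair $(i,j)$ without telling us which of its two actions is wrong. We therefore keep an arbitrary set $S$ of candidate entries and repeatedly shrink a regular part of it.

Let $\lambda=2L^2$. For a set $G$ of entries, write $K=|G|$, and let $N$ and $M$ be the numbers of rows and columns that it meets. Call $G$ *regular* if each row contains at most $\lambda K/N$ of its entries and each column at most $\lambda K/M$. We describe the case $N\ge M$. For the other case, exchange the players by passing to $-A^\top$.

There are four subroutines for deleting entries from $G$. The parameter $q$ in the table sets their precision in Section 2.2.

| Subroutine | $q$ | Overhead $\omega$ |
|---|---|---|
| Knockout | $2\lambda/N$ | $K/N$ |
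| local Split | $16\lambda M/K$ | $NM/K$ |
| global Split | $4\lambda/M$ | $N/M$ |
| soft Split (common link only) | $4\lambda/N$ | $1$ |

**Lemma 3.** *Let $G$ be regular with $K\ge2$. For Split, assume also that $K\ge100\lambda N$. Then each subroutine*

*(a) uses $O(L^{15}\omega H)$ duels;*

*(b) deletes at least $K/8$ entries in expectation;*

*(c) deletes $e_*$ with probability at most $1/(200L^3)$, provided $H\ge\mathbf H_1$.*

> **Algorithm 1: Search$(H)$**
>
> Let $S=[n]\times[m]$. Repeat the following phase $8L^3$ times, stopping early if $|S|\le1$.
>
> 1. Choose a regular $G\subseteq S$ as in Lemma 4.
> 2. If $K<100\lambda N$, run Knockout on $G$. Otherwise run the available subroutine with the smallest overhead.
> 3. Remove the deleted entries from $S$.
>
> Return an entry of $S$, or an arbitrary entry if $S$ is empty.

**Lemma 4.** *Every $S$ with $|S|\ge2$ has a regular subset of size $K\ge\max\{2,|S|/L^2\}$.*

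*Proof.* If $|S|\le\lambda$, then $S$ itself is regular. Otherwise, group the rows according to the dyadic interval $[2^s,2^{s+1})$ containing their number of entries of $S$, and do the same for columns. Each side has at most $L$ groups. Some row group and column group therefore intersect $S$ in a set $G$ with $K\ge|S|/L^2>2$.

For that row group, $N2^s\le|S|$. Hence each row contains at most $2|S|/N\le\lambda K/N$ entries of $G$. The same argument applies to columns. ∎

We can now bound the cost and the error of Search.

**Lemma 5.** *Search$(H)$ uses $O(\kappa L^{20}H)$ duels, or $O(L^{20}H)$ with a common link. If $H\ge\mathbf H_1$, it returns $e_*$ with probability at least $0.9$.*

*Proof.* The first three overheads satisfy
$$\frac KN\cdot\frac{NM}K=M,\qquad \frac KN\cdot\frac{NM}K\cdot\frac NM=N .$$
The smallest is thus at most $\min\{M^{1/2},N^{1/3}\}\le\kappa$. When $K<100\lambda N$, Knockout has overhead $O(L^2)$. The cost bounds follow from Lemma 3(a).

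By Lemmas 3(b) and 4, each phase multiplies the expectation of $|S|\cdot\mathbb 1\{|S|\ge2\}$ by at most $1-1/(8L^2)$. So two or more candidates remain at the end with probability at most $nm\,e^{-L}\le e^{-10}$. By Lemma 3(c), $e_*$ is deleted with probability at most $8/200$. ∎

### 2.2 Knockout & Split subroutines

Set $\eta=10^{-6}L^{-4}$ and $\varepsilon=\sqrt{\eta/(qH)}$. Let $v$ be the least odd integer that is at least $(\eta\varepsilon)^{-2}=qH/\eta^3$. We write $\hat r_p(i)$ and $\hat c_p(j)$ for empirical biases, each computed from $v$ fresh duels. By Hoeffding's inequality, an estimate errs by $\varepsilon$ or more in a given direction with probability at most $e^{-2/\eta^2}\le\eta$.

Call a random pivot *$q$-spread* if its row index takes each value with probability at most $q$, or if its column index does. The more spread the pivot is, the less precision we need.

**Lemma 6.** *If $H\ge\mathbf H_1$ and $p$ is $q$-spread, then*
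$$\mathbb P\big[p\ne e_*,\ \hat r_p(i_*)\le\varepsilon,\ \hat c_p(j_*)\le\varepsilon\big]\le257\eta .$$

*Proof.* Suppose the row index is spread; the other case is symmetric. Consider $\mathbb E[\Delta(p)^{-2};\,p\ne e_*]$. A row $i\neq i_*$ contributes at most $q\Delta_i^{-2}$, and row $i_*$ contributes at most $q\max_{j\ne j_*}(\Delta'_j)^{-2}$. The expectation is therefore at most $q\mathbf H_1$. Markov's inequality gives
$$\mathbb P[0<\Delta(p)<16\varepsilon]\le256\varepsilon^2q\mathbf H_1\le256\eta.$$
If $\Delta(p)\ge16\varepsilon$, then by (2) one of the two biases is at least $2\varepsilon$. Its estimate is at most $\varepsilon$ with probability at most $\eta$. ∎

**Knockout.** Order $G$ uniformly at random and form $\lfloor K/2\rfloor$ disjoint consecutive pairs $(e,p)$. For each pair, write $e=(i,j)$. Delete $p$ if $\hat r_p(i)>\varepsilon$ or $\hat c_p(j)>\varepsilon$, and delete $e$ otherwise.

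**Split.** Knockout pays for every candidate, whereas Split pays only for rows and columns. A pivot assigns one bit to each row and each column, and so divides a block of candidates into four parts. We reject one part, set the opposite part aside, and recurse on the other two, which share no row or column.

> **Algorithm 2: Split$(G)$, in local, global or soft mode**
>
> Let $\theta=K^2/(16NM)$. Initially $G$ is the only *active block*. Perform $18L$ levels. At the start of a level, let $F$ be the union of the active blocks, and stop if $|F|<K/4$. Otherwise, do the following for all active blocks $B$ in parallel.
>
> 1. In local mode let $B'=B$. In the other modes draw an active block $B'$ with probability $|B'|/|F|$.
> 2. Draw a type uniformly from $\{1,2,3\}$. Let $(X,Y)$ be $(B',B)$, $(B,B')$ or $(B',B')$, respectively.
> 3. Form the pivot $p$ from the row of a uniform entry of $X$ and the column of an independent uniform entry of $Y$.
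> 4. In soft mode draw $\tau$ uniformly from $[-\varepsilon,\varepsilon]$. In the other modes let $\tau=0$.
> 5. For each row $i$ of $B$, let $u_i=\mathbb 1\{\hat r_p(i)>\tau\}$. For each column $j$ of $B$, let $w_j=\mathbb 1\{\hat c_p(j)>0\}$ in type 1, and $w_j=\mathbb 1\{\hat c_p(j)>-\tau\}$ in types 2 and 3.
> 6. *Reject* the entries $(i,j)\in B$ with $(u_i,w_j)=(0,0)$, and delete all of them except $p$. *Set aside* the entries with bits $(1,1)$.
> 7. Replace $B$ by two children, consisting of its entries with bits $(1,0)$ and $(0,1)$. A child is active if it has more than $\theta$ entries, and is *retired* otherwise.

Active and retired blocks have pairwise disjoint rows and pairwise disjoint columns. The next lemma shows that Split makes progress whatever the duel probabilities are. Its hypotheses are weaker than regularity so that Section 4 can reuse it.

**Lemma 7.** *Suppose $G$ meets at most $N$ rows and at most $M$ columns, where $M\le N\le2nm$. Suppose that, for some $\lambda\ge L$, we have $K\ge100\lambda N$ and each column contains at most $\lambda K/M$ entries of $G$. Then Split, in any mode and with any odd $v$, deletes at least $K/8$ entries in expectation.*

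*Proof.* **Step 1: as many entries are rejected as set aside, in expectation.** Condition on the start of a level. Let $(i,j)$ be uniform in $F$, let $B$ be its block, and let $B'$ be the block drawn for $B$. The pair $(B,B')$ is exchangeable, since the two blocks are either equal or i.i.d.

For blocks $W,X,Y$, define
$$\rho(W,X;Y)=\mathbb P\big[\hat r_{(i_0,j_0)}(i)>\tau\big]-\tfrac12,$$
where $i,i_0,j_0$ are taken from independent uniform entries of $W,X,Y$. Swapping $i$ and $i_0$ negates the estimate in distribution. The threshold $\tau$ is symmetric, and it almost surely differs from the estimate; for $\tau=0$ this holds because $v$ is odd. Hence $\rho(W,X;Y)=-\rho(X,W;Y)$. Averaging over the three types,
$$\mathbb E[u_i]-\tfrac12=\tfrac13\,\mathbb E\big[\rho(B,B';B)+\rho(B,B;B')+\rho(B,B';B')\big].$$
The middle term is zero. The last equals $-\rho(B',B;B')$, which cancels the first by exchangeability. So $\mathbb E[u_i]=1/2$.

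The same argument gives $\mathbb E[w_j]=1/2$. Type 1 contributes zero because both columns come from $B$. Types 2 and 3 use the same threshold rule and cancel each other.

Finally, $u_i+w_j-1$ is $-1$ for a rejected entry, $+1$ for an entry set aside, and $0$ otherwise. Summing over entries and levels proves the claim.

**Step 2: few entries are retired.** A retired block with $n_B$ rows and $m_B$ columns has at most $\min\{\theta,n_Bm_B\}\le\sqrt{\theta n_Bm_B}$ entries. By disjointness and Cauchy–Schwarz, retired blocks contain at most $\sqrt{\theta NM}=K/4$ entries in total.

**Step 3: few entries remain active.** Fix an active block $B$, and condition on type 1 and on the pivot row $i_0$. Let $j_0$ be the pivot column, and let $j_1,j_2$ be the columns of two further independent uniform entries of $B$. These three columns are i.i.d., and
$$\mathbb P[j_1=j_2]\le\frac{\lambda K}{M\theta}=\frac{16\lambda N}K<\frac16 .$$
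Let $\psi(j,j')=\mathbb P[\hat c_{(i_0,j')}(j)>0]$, so that $\psi(j,j')+\psi(j',j)=1$. Distinct columns receive independent bits given the pivot. Therefore
$$\mathbb P[w_{j_1}\ne w_{j_2}]\ge\mathbb E\big[\psi(j_1,j_0)\psi(j_0,j_2)+\psi(j_2,j_0)\psi(j_0,j_1)\big]-\tfrac16 .$$
Form a tournament on $\{0,1,2\}$ in which $a$ beats $b$ with probability $\psi(j_a,j_b)$, independently given the columns. The expectation above is the probability that vertex $0$ has one win and one loss. Every tournament on three vertices has such a vertex, so by symmetry this probability is at least $1/3$.

Type 1 has probability $1/3$. Two independent uniform entries of $B$ thus land in the same child with probability at most $17/18$.

Let $\Phi=\sum|B|^2$ over active blocks, and set $\Phi=0$ after an early stop. After all levels, $\mathbb E[\Phi]\le(17/18)^{18L}K^2\le e^{-L}K^2$. The final number of active entries is at most $K/4+\Phi/\theta$. Its expectation is at most
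$$K/4+16NMe^{-L}\le K/4+K/100,$$
where we used $N\le K/100$ and $M\le2nm$.

**Step 4: counting deletions.** By Steps 1–3, at least $\frac12(K/2-K/100)$ entries are rejected in expectation. Each level has at most $K/\theta$ pivots, and $\theta\ge625L^2$. Hence at most $18LK/\theta\le K/100$ rejected entries escape deletion. More than $K/8$ deletions remain. ∎

*Proof of Lemma 3.* (a) In all four cases $q\ge1/N$, so $qH\ge1$ and $v=O(L^{12}qH)$. Knockout uses at most $Kv$ duels. By disjointness, Split uses at most $18L(N+M)v\le36LNv$. Substituting the values of $q$ gives the claim.

(b) Knockout deletes $\lfloor K/2\rfloor$ entries. For Split, apply Lemma 7.

(c) In Knockout, condition on the position of $e_*$. If it plays the role of $p$, both biases are nonpositive, so it is deleted with probability at most $2\eta$. If it plays the role of $e$, then $p$ is uniform on $G\setminus\{e_*\}$. This pivot is $(2\lambda/N)$-spread, and Lemma 6 gives the bound $257\eta$.

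In Split, condition on the start of a level at which $e_*$ is active, and on the type drawn for its block. All thresholds are at most $\varepsilon$, and the pivot is never deleted. So whenever $p$ is $q$-spread, Lemma 6 bounds the probability of deleting $e_*$ by $257\eta$. We check the three modes.

- *Local mode.* Each row is the pivot row with probability at most $\lambda K/(N\theta)=q$.
- *Global mode.* The row or the column of $p$ is distributed as that of a uniform entry of $F$. Since $|F|\ge K/4$ and $N\ge M$, the pivot is $(4\lambda/M)$-spread.
- *Soft mode, types 1 and 3.* The row of $p$ is that of a uniform entry of $F$, so the pivot is $(4\lambda/N)$-spread.

It remains to treat type 2 in soft mode. Here rejection requires $\hat r_p(i_*)\le\tau\le-\hat c_p(j_*)$. Given $p$, the sum $\hat r_p(i_*)+\hat c_p(j_*)$ has nonnegative mean by Proposition 2, and variance at most $1/(2v)$. The interval of bad thresholds therefore has expected length at most $(2v)^{-1/2}$. It contains $\tau$ with probability at most $(2v)^{-1/2}/(2\varepsilon)\le\eta$.

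Summing over levels, the probability of deleting $e_*$ is at most $18L\cdot257\eta\le1/(200L^3)$. ∎

### 2.3 Algorithm without a guess

We check a candidate $e=(i_0,j_0)$ with a procedure Verify$(e,H,\delta')$. It considers the biases $r_e(i)$ for $i\ne i_0$ and $c_e(j)$ for $j\ne j_0$. It estimates each one from $2^s$ fresh duels, for $s=1,2,\dots$, until the estimate is below $-b_s$, where
$$b_s=\sqrt{2^{-s-1}\log\big(4(n+m)s^2/\delta'\big)}.$$
It accepts if all these tests end within a total budget of $CH\log(nm\log(H)/\delta')$ duels, and rejects otherwise. Here $C$ is a large absolute constant.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta'$ every estimate is within $b_s$ of its mean. Assume this event. If $e\ne e_*$, then (2) provides a positive bias, so $e$ is rejected. If $e=e_*$, the test for a gap $\Delta$ ends once $b_s<\Delta/16$. This takes $O(\Delta^{-2}\log(nm\log(8/\Delta)/\delta'))$ duels, so $e_*$ is accepted whenever $H\ge\mathbf H_1$.

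*Proof of Theorem 1.* In round $t=1,2,\dots$, let $H^{(t)}=2^t(n+m)$ and $\delta_t=\delta/(4t^2)$. Compute $e=\text{Search}(H^{(t)})$, and return $e$ if Verify$(e,H^{(t)},\delta_t)$ accepts. The probability of a wrong answer is at most $\sum_t\delta_t<\delta$.

Let $t_0$ be the first round with $H^{(t_0)}\ge\mathbf H_1$. Then $H^{(t_0)}=O(\mathbf H_1)$ and $t_0=O(\log(\mathbf H_1+2))$. By Lemma 5, each round $t\ge t_0$ stops with probability at least $0.9-\delta_t>3/4$. The expected number of duels is therefore at most
$$\sum_{t\ge1}\min\{1,4^{t_0-t}\}\cdot O\Big(H^{(t)}\big(\kappa L^{20}+\log(t/\delta)\big)\Big)=O\Big(\mathbf H_1\big(\kappa L^{20}+\log(t_0/\delta)\big)\Big).$$
With a common link, the same calculation holds with $1$ in place of $\kappa$. ∎

### 2.4 Dueling Bandits

The general bound uses the matrix $A$ only through (2). It therefore holds for any duel probabilities, even cyclic ones, that satisfy (2) for some positive gaps. When $m=1$, condition (2) says exactly that $i_*$ is a Condorcet winner, and $\kappa=1$. This recovers the dueling bandit bound of Maiti et al. (2024), up to log factors.

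## 3 LOWER BOUND

We now show that the factor $\kappa$ is necessary for every shape of matrix and every scale of gaps. By symmetry, assume $n\ge m$.

**Theorem 8.** *Let $n\ge\max\{m,4\}$ and $\beta\in(0,1/2]$. For every $\delta$-PAC learner, there is an $n\times m$ instance with $\mathbf H_1=\Theta(n/\beta^2)$ on which the expected number of duels is*
$$\Omega\big(\mathbf H_1(\kappa+\log(1/\delta))\big).$$
*The term $\mathbf H_1\log(1/\delta)$ is necessary even with a common link.*

The construction places the actions on a circle. The payoff of an entry is mostly determined by whether the arc from its row to its column covers a hidden point. Arcs in one row or column are nested, so their order does not reveal that point.

*Proof.* It suffices to prove the two terms separately. We use the bound $\mathrm{KL}(\mathrm{Ber}(a),\mathrm{Ber}(b))\le\frac{16}3(a-b)^2$ for $a,b\in[1/4,3/4]$.

**The matrices.** Let $k=\lfloor\kappa\rfloor$, so that $k^3\le n$ and $k^2\le m$. Let $\gamma=\beta/(4\sqrt k)$. Label the rows by elements of $\mathbb Z_k$, as evenly as possible. Label $k^2$ of the columns, using each label $k$ times, and call the other columns *padding*.

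The *arc* of an entry with row label $a$ and column label $b$ is the cyclic interval $\{a,a+1,\dots,b-1\}$. If $a=b$, the arc is all of $\mathbb Z_k$ and the entry is called *diagonal*. Let $\ell(e)$ be the size of the arc of $e$, with $\ell(e)=k+1$ in padding columns.

Choose $e_*=(i_*,j_*)$ uniformly among the $nk$ diagonal entries. Let $g$ be its label, and let $R$ be the set of rows other than $i_*$ with label $g$. Set $A_{e_*}=\beta-\gamma$, and set padding entries to $2\beta$. For every other entry $e=(i,j)$, set
$$A_e=\beta\cdot\mathbb 1\{g\in\mathrm{arc}(e)\}+\gamma\,\frac{\ell(e)}k-3\gamma\cdot\mathbb 1\{i\in R\}. \tag{3}$$

All entries lie in $(0,2\beta]$. The gaps are as follows:

- rows in $R$ have gap $\gamma$;
- rows with a label other than $g$ have gap in $[\beta/2,\beta]$;
- labelled columns other than $j_*$ have gap at least $\gamma$;
- padding columns have gap at least $\beta$.

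Thus $e_*$ is a strict PSNE, and
$$\frac{n-1}{\beta^2}\le\mathbf H_1\le\frac{n/k+k^2}{\gamma^2}+\frac{4n+m}{\beta^2}\le\frac{37n}{\beta^2}.$$

**The duels.** Define reference probabilities, which do not depend on $e_*$, by
$$\mathbf P_0(e,f)=\tfrac12+\tfrac\beta2\,\mathrm{sign}\big(\ell(e)-\ell(f)\big).$$
The instance uses $\mathbf P_0$ with two exceptions.

1. In a duel between $e_*$ and another entry, the larger one wins with probability $(1+\beta)/2$.
2. For $i\in R$ and a labelled column $j\ne j_*$, the entry $(i_*,j)$ beats $(i,j)$ with probability $1/2+3\gamma/4$.

We check (1). Payoffs differ by at most $2\beta$, so it holds in the first exception. It holds with equality in the second. In the remaining duels, equal values of $\ell$ give equal payoffs, so we only need $\ell(e)>\ell(f)$ to imply $A_e>A_f$.

This is clear if $e$ is a padding entry. Otherwise the arc of $e$ strictly contains that of $f$, so the sum of the first two terms of (3) is larger for $e$. The third term can work against $e$ only if its row is in $R$ and $f$ is in its column. In that case the arc of $e$ starts at $g$ and the shorter arc of $f$ misses $g$. Hence $A_e-A_f>\beta-3\gamma>0$.

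**The term $\kappa\mathbf H_1$.** A fixed duel involves $e_*$ with probability at most $2/(nk)$, and involves row $i_*$ with probability at most $2/n$. Averaged over $e_*$, the KL divergence between its outcomes under $\mathbf P_0$ and under the instance is at most
$$\frac{16}3\left(\frac{2\beta^2}{nk}+\frac2n\cdot\frac{9\gamma^2}{16}\right)\le\frac{12\beta^2}{nk}.$$

Truncate the learner after $T=\lfloor nk/(100\beta^2)\rfloor$ duels. Under $\mathbf P_0$ its behavior does not depend on $e_*$. By the chain rule, the average divergence between the two transcripts is at most $0.12$. By Pinsker's and Jensen's inequalities, their average total variation distance is below $1/4$.

Under $\mathbf P_0$, the truncated learner returns $e_*$ with probability at most $1/(nk)\le1/4$. So on some instance it returns $e_*$ with probability at most $1/2$. On that instance, a $\delta$-PAC learner must exceed $T$ duels with probability at least $1/4$. Its expected cost is at least $nk/(400\beta^2)=\Omega(\kappa\mathbf H_1)$.

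**The term $\mathbf H_1\log(1/\delta)$.** This part is standard. Take
$$A_{i,j}=\beta\big(\mathbb 1\{j\ne1\}-\mathbb 1\{i\ne1\}\big),\qquad \mathbf P(e,f)=\tfrac12+\tfrac{A_e-A_f}4,$$
so that $\mathbf H_1=(n+m-2)/\beta^2$. Adding $2\beta$ to a row $i\ne1$ moves the PSNE to $(i,1)$. It affects only duels involving row $i$, and each has divergence at most $4\beta^2/3$.

For two instances with different answers, the expected total divergence of a $\delta$-PAC learner's observations is at least $\log(1/(2.4\delta))$ (Kaufmann et al., 2016, Lemma 1). Each row $i\neq1$ is therefore involved in $\Omega(\beta^{-2}\log(1/\delta))$ duels in expectation. A duel involves at most two rows, so summing over $i$ completes the proof. ∎

## 4 NOISELESS DUELS

Suppose now that the larger entry always wins, with ties decided by a fair coin. This is the classical saddlepoint problem with comparisons restricted to rows and columns. A near-linear bound survives the restriction, but the linear bound of Dallant et al. (2024) does not.

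**Theorem 9.** *A strict PSNE can be found without error using $O((n+m)\log^2(nm))$ noiseless unilateral duels in expectation. For $n=m$, any learner that is correct with probability $3/4$ needs $\Omega(n\log n)$ duels in expectation on some instance, even if all gaps are at least $1/4$.*

*Proof.* **Upper bound.** Assume $n\ge m$, and start with $S=[n]\times[m]$. While $|S|\ge200Ln$, cut each column of $S$ into the fewest pieces of size at most $\lceil|S|/n\rceil$. There are at most $2n$ pieces, and we treat each as lying in its own copy of the column. Run local Split on $S$ with $N=M=2n$ and $v=1$. In step 6, spare the entry that equals $p$ in the original matrix.

Lemma 7 applies with $\lambda=L$. Hence there are $O(L)$ calls in expectation, each using $O(nL)$ duels. If $p\ne e_*$, one of the two payoff differences in the proof of Proposition 2 is positive, so $e_*$ is not rejected.

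Finally, reduce the remaining $O(nL)$ candidates one at a time. Given two of them, $(i,j)$ and $p=(i_0,j_0)$, delete $p$ if $i\ne i_0$ and $(i,j_0)$ beats $p$, or if $j\ne j_0$ and $p$ beats $(i_0,j)$. Otherwise delete $(i,j)$. The first rule never deletes a strict PSNE, and the second never deletes $e_*$ by the same positive difference.

**Lower bound.** Use the arcs of Section 3 with $k=n$. Label the rows by a fixed bijection with $\mathbb Z_n$, and the columns by a uniformly random bijection $\pi$. Let $g$ be an independent uniform label, and let $e_*$ be the diagonal entry with that label. Set $A_{e_*}=1/2$, and elsewhere set
$$A_e=\tfrac34\,\mathbb 1\{g\in\mathrm{arc}(e)\}+\frac{\ell(e)}{4n}.$$
All gaps are at least $1/4$. Every duel that avoids $e_*$ is won by the entry with the longer arc.

Fix the learner's random bits, and run it for at most $T$ duels with every duel decided by arc length. Let $D$ be the set of at most $2T+1$ entries that it duels or returns. The true run agrees with this one until it touches $e_*$. So the learner can succeed within $T$ duels only if $e_*\in D$.

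The set $D$ depends only on $\pi$ and takes at most $2^T$ values. Any $s$ fixed entries are all diagonal with probability at most $(n-s)!/n!\le1/s!$. Hence $D$ contains at least $s$ diagonal entries with probability at most $2^{3T+1}/s!$.

For large $n$, take $s=\lceil n/4\rceil$ and $T=\lfloor(\log_2(s!)-3)/3\rfloor=\Omega(n\log n)$. The last probability is then at most $1/4$. If $D$ has fewer than $s$ diagonal entries, it contains $e_*$ with probability at most $1/4$. The learner thus succeeds within $T$ duels with probability at most $1/2$, and must run longer with probability at least $1/4$. ∎

## 5 CONCLUSION

With unilateral duels, verifying a PSNE costs $\tilde O(\mathbf H_1)$ while finding it can cost $\tilde\Theta(\mathbf H_1^{4/3})$. A common link function closes this gap, even when the function is unknown.

Three questions remain. The logarithmic factors in Theorem 1 are large, and we do not know their correct order. The noiseless bounds differ by a factor of $\log n$. Finally, Theorem 8 is a worst-case statement for given $n,m,\mathbf H_1$, and it would be useful to characterize the instances on which the overhead occurs.

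## Appendix A: Duels between arbitrary entries

The noise model (1) alone does not cause the overhead $\kappa$. The following adaptation of the halving algorithm of Maiti et al. (2024) shows this.

**Proposition 10.** *If any two entries may be dueled and (1) holds for all pairs, then Theorem 1 holds with $\kappa$ replaced by $1$.*

The last part of the proof of Theorem 8 applies unchanged to such duels, so this bound is tight up to log factors.

*Proof.* By Section 2.3, it suffices to replace Search$(H)$. Maintain a submatrix $X\times Y$, initially the whole matrix, for at most $L$ stages. We describe a stage with $|X|\ge|Y|$; the other case is symmetric. Let $C$ be a large constant and $\varepsilon^2=|X|/(CL^4H)$. For the correctness analysis, assume $H\ge\mathbf H_1$.

A *test* estimates $\mathbf P(e,f)$ from $O(L/\varepsilon^2)$ duels, and declares $e\gg f$ if the estimate exceeds $1/2+\varepsilon/8$. We perform $e^{O(L)}$ tests, so with probability $0.99$ all estimates have error below $\varepsilon/8$. On this event,
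$$A_e\ge A_f+\varepsilon\ \Longrightarrow\ e\gg f\ \Longrightarrow\ A_e>A_f .$$
A balanced elimination tournament then finds the maximum or minimum of up to $2^L$ entries to within $L\varepsilon$.

If $|X|<CL^2$, then $\varepsilon$ is smaller than every positive gap. Testing all pairs in $X\times Y$ identifies its unique strict PSNE, which we return.

Otherwise, draw a list $I$ of $2L$ independent uniform rows of $X$. For each $j\in Y$, find an approximate maximum of $I\times\{j\}$. Find an approximate minimum of these winners, and let $\hat j$ be its column. Then
$$\max_{i\in I}A_{i,\hat j}\le\max_{i\in I}A_{i,j_*}+2L\varepsilon .$$
Keep only the rows $i$ with $(i,\hat j)\gg(i',\hat j)$ for all $i'\in I$.

At most $1+9L^2\varepsilon^2H\le10|X|/(CL^2)$ rows have gap below $3L\varepsilon$. So $I$ avoids them except with probability $20/(CL)$. When it does,
$$A_{i_*,\hat j}\ge A_{e_*}\ge\max_{i\in I}A_{i,\hat j}+L\varepsilon,$$
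and $i_*$ is kept.

Except with probability $|Y|4^{-L}$, every column has a sampled entry at least as large as its $\lceil|X|/2\rceil$-th smallest entry. In that case at least half the rows are dropped.

Thus $L$ stages suffice, and the total failure probability is below $0.1$ for large $C$. A halving stage uses $O(L|X|)$ tests and the final stage uses $O(L^8)$. The total cost is well within $O(L^{20}H)$ duels. ∎
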